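\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\bA}{{\bm A}}
\newcommand{\bB}{{\bm B}}
\newcommand{\bC}{{\bm C}}
\newcommand{\bD}{{\bm D}}
\newcommand{\bE}{{\bm E}}
\newcommand{\bI}{{\bm I}}
\newcommand{\bM}{{\bm M}}
\newcommand{\bN}{{\bm N}}
\newcommand{\bX}{{\bm X}}
\newcommand{\bY}{{\bm Y}}
\newcommand{\bZ}{{\bm Z}}
\newcommand{\bu}{{\bm u}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wh}{\widetilde h}

\title{The global convergence threshold of a fixed point iteration\\
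for a class of quasi-linear matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bM$ be symmetric, let $\bN\ne0$ be positive semidefinite, and let
$f(\bX)=\trace(\exp(-\bX))$. The fixed point iteration for
$\bX=\bM+f(\bX)\bN$ is known to converge locally to the solution $\bX^\star$
if $\sigma=\trace(\bN\exp(-\bX^\star))<1$. For each $\bN$ we determine the
largest number $\sigma_*$ such that $\sigma<\sigma_*$ ensures convergence from
every symmetric starting matrix, whatever $\bM$ is. This number depends only on
the condition number $\kappa$ of $\bN$. It equals one precisely when
$\kappa\le2+\sqrt3$, it is asymptotic to $2\ln\kappa/\kappa$ for large
$\kappa$, and it vanishes for singular $\bN$. We also give a convergence test on
the data with optimal constant, and a variant of the iteration that converges
for every value of $\sigma$.
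\end{abstract}

\section{The problem}
Porcelli and Simoncini \cite{PS} introduced the quasi-linear matrix equation
$\bA\bX+\bX\bB+f(\bX)\bC=\bD$, in which $f$ is scalar valued. If the operator
${\cal L}(\bX)=\bA\bX+\bX\bB$ is invertible, the equation can be written as
\begin{equation}\label{eqn:main}
\bX=\bM+f(\bX)\bN ,
\end{equation}
with $\bM={\cal L}^{-1}(\bD)$ and $\bN=-{\cal L}^{-1}(\bC)$. For
$f(\bX)=\trace(\psi(\bX))$, with $\psi$ a matrix function, they proposed the
iteration
\begin{equation}\label{eqn:iter}
\bX^{(k+1)}=\bM+f(\bX^{(k)})\bN,\qquad k\ge0 .
\end{equation}
In all that follows, $\bM,\bN\in\RR^{n\times n}$ are symmetric, and $\bN$ is
positive semidefinite and nonzero. This covers the setting of the convergence
theorems in \cite[section 4]{PS}, where both matrices are positive semidefinite
after a change of basis that makes $\bN$ diagonal.

The main convergence result of \cite{PS}, Theorems 4.2 and 4.3 there, concerns
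$\psi(x)=e^{-x}$. It states that if a solution $\bX^\star$ satisfies
\begin{equation}\label{eqn:sigma}
\sigma\equiv\trace(\bN\exp(-\bX^\star))<1,
\end{equation}
then the error decreases linearly for a starting matrix close enough to
$\bX^\star$. No neighborhood is specified. In particular, the result does not
cover the natural choice $\bX^{(0)}=\bM$, although in the experiment of
\cite[Example 4.4]{PS} this choice succeeds exactly when (\ref{eqn:sigma})
holds. We are not aware of a later analysis of (\ref{eqn:iter}).

Our aim is to replace this local statement by the best possible global one.
For $\psi(x)=e^{-x}$ we identify a function $\sigma_*(\kappa)$ of the condition
number $\kappa$ of $\bN$ with the following two properties
(Theorem~\ref{th:main}). If $\sigma<\sigma_*(\kappa)$, the iteration converges
from every symmetric starting matrix, with an explicit error bound. For every
$\bN$, each value of $\sigma$ above $\sigma_*(\kappa)$ occurs for some $\bM$
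for which the iteration started at $\bM$ fails. We then prove that
\[
\sigma_*(\kappa)=1\iff\kappa\le2+\sqrt3,\qquad
\sigma_*(\kappa)=\frac{2\ln\kappa+\ln\ln\ln\kappa+1+o(1)}{\kappa}
\quad(\kappa\to\infty),
\]
while $\sigma_*=0$ for singular $\bN$. Thus (\ref{eqn:sigma}) guarantees global
convergence only for well conditioned $\bN$.

Since $\sigma$ involves the unknown solution, we next look for a condition on
the data. We show that $\trace(\bN\exp(-\bM))\le e$ ensures global convergence
for every $\kappa$, and that the constant $e$ is optimal. The test extends to
all positive, nonincreasing, log-convex $\psi$ of class $C^1$. Finally, for
completely monotone $\psi$ we analyze a variant that needs no bound on $\sigma$.

Two tools come from earlier work. The first is Stahl's proof \cite{Stahl} of
the Bessis--Moussa--Villani conjecture, which lets us treat noncommuting $\bM$
and $\bN$; see \cite{Hei} for another proof and a generalization. The second is
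the principle that, for monotone or unimodal maps with negative Schwarzian
derivative, local stability of a unique fixed point implies global stability
\cite{Singer}, \cite[Proposition 3.3]{LTT}. We use it through comparison with a
linear fractional map, as in \cite{Cull} and \cite[Lemma 2.2]{LTT}. It accounts
for convergence when $\kappa\le2+\sqrt3$, but does not give the threshold for
larger $\kappa$.

We use bold letters for matrices and vectors, and write $\bX\succeq0$
($\bX\succ0$) if $\bX$ is symmetric positive semidefinite (definite). The
smallest and largest eigenvalues of $\bN$ are $\alpha$ and $\beta$, and
$\kappa(\bN)=\beta/\alpha$, with $\kappa(\bN)=\infty$ if $\alpha=0$. We set
$\kappa_0=2+\sqrt3$. The symbol $\|\cdot\|$ stands for an arbitrary matrix norm,
$\|\cdot\|_2$ for the spectral norm, and $\delta_s$ for the unit mass at $s$.

\section{The iteration in scalar form}\label{sec:scalar}
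Let $\psi$ be of class $C^1$ on an open interval $J$ that is unbounded above and
contains the spectrum of $\bM$; for the exponential, $J=\RR$. Arguments of $f$
are symmetric matrices with spectrum in $J$. We say that (\ref{eqn:iter})
\emph{converges globally} if it converges for every such $\bX^{(0)}$. Define
\[
g(t)=\trace(\psi(\bM+t\bN)),\qquad\mbox{so that}\qquad
g'(t)=\trace(\bN\psi'(\bM+t\bN)).
\]
The solutions to (\ref{eqn:main}) are the matrices $\bX^\star=\bM+t^\star\bN$
with $g(t^\star)=t^\star$. For $k\ge1$ we have $\bX^{(k)}=\bM+t_k\bN$, where
$t_1=f(\bX^{(0)})$ and $t_{k+1}=g(t_k)$. Hence, as noticed in \cite{PS},
\[
\bE^{(k)}\equiv\bX^{(k)}-\bX^\star=\eta_k\bN,\qquad \eta_k=t_k-t^\star .
\]
If $\bX^{(0)}=\bM+t_0\bN$, these relations also hold for $k=0$. The next
statement is a standard property of decreasing maps.

\begin{proposition}\label{prop:cycle}
Let $\psi$ be positive and nonincreasing. Then (\ref{eqn:main}) has exactly one
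solution, and the following are equivalent:
(a) the iteration converges globally;
(b) it converges for $\bX^{(0)}=\bM$;
(c) $g\circ g$ has no fixed point in $(t^\star,\infty)$.
\end{proposition}

\begin{proof}
The function $g$ is positive and nonincreasing, so it has exactly one fixed
point $t^\star$, and $0<t^\star\le g(0)$. If $u\ne t^\star$ is a fixed point of
$g\circ g$, then so is $g(u)$, and $t^\star$ lies strictly between the two.
The map $g\circ g$ is nondecreasing and bounded on $[0,\infty)$. Therefore
$\{t_{2k}\}$ and $\{t_{2k+1}\}$ are monotone and tend to fixed points of
$g\circ g$, and (c) implies (a). Clearly (a) implies (b). If (c) fails,
$g\circ g$ has a fixed point $u\in(0,t^\star)$. Starting from $t_0=0$ we get
$t_{2k}\le u<g(u)\le t_{2k+1}$ for all $k$, so (b) fails.
\end{proof}

From here to the end of section~\ref{sec:threshold} we take $\psi(x)=e^{-x}$,
so that $\sigma=-g'(t^\star)>0$. We need the following result.

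\begin{theorem}[{Stahl \cite[Theorems 1 and 2]{Stahl}}]\label{th:stahl}
For every symmetric $\bY$ there is a finite positive measure $\mu$ on
$[\alpha,\beta]$ such that
$\trace(\exp(-\bY-x\bN))=\int e^{-sx}\,d\mu(s)$ for all $x\ge0$.
\end{theorem}

Both sides are entire in $x$, so the identity holds for all real $x$.
With a probability measure $\nu$ on a compact subset of $[0,\infty)$ we
associate the functions
\begin{equation}\label{eqn:h}
h(x)=\int_0^x\!\!\int e^{-su}\,d\nu(s)\,du,\qquad
\wh(y)=-h(-y)=\int_0^y\!\!\int e^{su}\,d\nu(s)\,du .
\end{equation}
Both are strictly increasing and vanish at zero. Moreover, $\wh$ is convex, and
$h(x)\le x$ for $x\ge0$. In terms of $h$, the first order expansion in
\cite[Theorem 4.2]{PS} becomes an identity, and the neighborhood in
\cite[Theorem 4.3]{PS} becomes explicit.

\begin{proposition}\label{prop:error}
There is a probability measure $\nu$ on $[\alpha,\beta]$ such that
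$g(t^\star+x)-t^\star=-\sigma h(x)$ for all real $x$. In particular,
\begin{equation}\label{eqn:error}
\eta_{k+1}=-\sigma h(\eta_k),\qquad
\eta_{k+2}=\sigma\wh(\sigma h(\eta_k)),\qquad k\ge1 .
\end{equation}

i) Suppose that for some $j\ge1$ the number $r=\|\bE^{(j)}\|_2>0$ satisfies
$\sigma_1\equiv\sigma(e^r-1)/r<1$. Then
$\|\bE^{(k+1)}\|\le\sigma_1\|\bE^{(k)}\|$ for all $k\ge j$.

ii) If $\sigma>1$, the iteration converges only if $\bX^{(1)}=\bX^\star$. In
particular, it does not converge for $\bX^{(0)}=\bM$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{th:stahl} with $\bY=\bX^\star$. Then
$g'(t^\star+u)=-\int se^{-su}d\mu(s)$ and $\sigma=\int s\,d\mu(s)$. Set
$d\nu(s)=s\,d\mu(s)/\sigma$ and integrate in $u$ to obtain the identity.

For (i), we have $|h(x)|\le(e^{\beta|x|}-1)/\beta$ and
$\|\bE^{(k)}\|_2=\beta|\eta_k|$. Since $(e^r-1)/r$ increases with $r$, the bound
follows by induction. For (ii), $\eta_1\ne0$ implies $\eta_k\ne0$ for all $k$,
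while $|\sigma h(x)|>|x|$ for small $x\ne0$. Hence $\eta_k$ cannot tend to zero.
If $\bX^{(0)}=\bM$, then $\eta_1=\sigma\wh(t^\star)>0$.
\end{proof}

Away from the solution, even a small value of $\sigma$ may not be enough.

\begin{example}\label{ex:cycle}
Take $\bM=\diag(5,0)$ and $\bN=\diag(10,2000)$, so that
$g(t)=e^{-5-10t}+e^{-2000t}$. From $g(0.006)>e^{-5.06}>0.006$ we get
$t^\star>0.006$, and therefore
\[
\sigma<-g'(0.006)=10e^{-5.06}+2000e^{-12}<0.076 .
\]
However, $g(t)>0.9$ for $t\le10^{-5}$, and $g(t)<10^{-5}$ for $t\ge0.9$. The
iteration started at $\bM$ oscillates forever.
\end{example}

\section{The case of the exponential. Global convergence}\label{sec:threshold}
Let $1\le\kappa<\infty$. We call $(p,q,x,y)$ \emph{$\kappa$-admissible} if
$p,q\ge0$, $x,y>0$, and
\begin{equation}\label{eqn:adm}
y\le p\,(1-e^{-x})+\frac q\kappa\,(1-e^{-\kappa x}),\qquad
x\le p\,(e^{y}-1)+\frac q\kappa\,(e^{\kappa y}-1).
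\end{equation}
The threshold is defined by the scalar minimization problem
\begin{equation}\label{eqn:star}
\sigma_*(\kappa)=\inf\{\,p+q\;:\;(p,q,x,y)\mbox{ is $\kappa$-admissible}\,\},
\qquad \sigma_*(\infty)=0 .
\end{equation}
For $p>1$ and small $x>0$ the quadruple $(p,0,x,x)$ is admissible, so
$\sigma_*(\kappa)\le1$. With $\tau=p+q$ and
$\nu=(p\delta_1+q\delta_\kappa)/\tau$, the inequalities (\ref{eqn:adm}) read
$y\le\tau h(x)$ and $x\le\tau\wh(y)$. By (\ref{eqn:error}), they say that two
steps do not reduce the error $x$. The classical bound of a convex function by
its chord shows that such two-point measures are the worst ones.

\begin{lemma}\label{lem:chord}
Let $\nu$ be a probability measure on $[a,\kappa a]$, where $a>0$ and
$1\le\kappa<\infty$. If $0<\tau\le\sigma_*(\kappa)$, then
$\tau\wh(\tau h(\xi))\le\xi$ for all $\xi\ge0$.
\end{lemma}

\begin{proof}
By continuity we may assume $\tau<\sigma_*(\kappa)$. Choose $\theta\in[0,1]$
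with $\int s\,d\nu(s)=(1-\theta)a+\theta\kappa a$. Since $e^{-su}$ is convex in
$s$,
\begin{equation}\label{eqn:chord}
\int e^{-su}d\nu(s)\le(1-\theta)e^{-au}+\theta e^{-\kappa au}
\qquad\mbox{for all } u\in\RR .
\end{equation}
Suppose that $\tau\wh(\zeta)>\xi$ for some $\xi>0$, where $\zeta=\tau h(\xi)$.
Integrating (\ref{eqn:chord}) over $[0,\xi]$ and over $[-\zeta,0]$ shows that
$(\tau(1-\theta),\tau\theta,a\xi,a\zeta)$ is $\kappa$-admissible. This gives
$\sigma_*(\kappa)\le\tau$, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $f(\bX)=\trace(\exp(-\bX))$, let $\bN\succeq0$ be nonzero, and let
$\kappa=\kappa(\bN)$.

i) If $\bM$ is symmetric and $\sigma<\sigma_*(\kappa)$, then (\ref{eqn:iter})
converges globally. More precisely, $\bE^{(j)}\succeq0$ for $j=1$ or $j=2$, and
for such $j$,
\begin{equation}\label{eqn:rate}
\|\bE^{(k)}\|\le\left(\frac{\sigma}{\sigma_*(\kappa)}\right)^{k-j}\|\bE^{(j)}\|,
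\qquad k\ge j .
\end{equation}
For $\bX^{(0)}=\bM$ one can take $j=1$.

ii) For every $\tau>\sigma_*(\kappa)$ there is a symmetric $\bM$ such that
$\sigma=\tau$ and (\ref{eqn:iter}) does not converge for $\bX^{(0)}=\bM$.
\end{theorem}

\begin{proof}
i) Since $\sigma>0$, the hypothesis forces $\kappa<\infty$. Write
$\sigma_*=\sigma_*(\kappa)$ and $\rho=\sigma/\sigma_*<1$. By (\ref{eqn:error})
the signs of the $\eta_k$ alternate, and $\eta_1>0$ if $\bX^{(0)}=\bM$. Suppose
that $\eta_k\ge0$. Then $|\eta_{k+1}|\le\sigma\eta_k\le\rho\eta_k$. Convexity
gives $\wh(\rho y)\le\rho\wh(y)$, so Lemma~\ref{lem:chord} yields
\[
0\le\eta_{k+2}=\rho\sigma_*\wh(\rho\sigma_*h(\eta_k))
\le\rho^2\sigma_*\wh(\sigma_*h(\eta_k))\le\rho^2\eta_k .
\]
The bound (\ref{eqn:rate}) follows by induction.

ii) A symmetric matrix $\bY$ is the solution to (\ref{eqn:main}) for
$\bM=\bY-f(\bY)\bN$. For this $\bM$ the errors obey
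$\eta_{k+1}=G_{\bY}(\eta_k)$, where
\[
G_{\bY}(x)=f(\bY+x\bN)-f(\bY).
\]
This function is decreasing and convex by Theorem~\ref{th:stahl}. It suffices
to find $\bY$ and $\xi,\zeta>0$ such that $G=G_{\bY}$ satisfies
\begin{equation}\label{eqn:trap}
G'(0)=-\tau,\qquad G(\xi)<-\zeta,\qquad G(-\zeta)>\xi .
\end{equation}
Indeed, starting from $\bY+\xi\bN$, the errors then lie alternately in
$[\xi,\infty)$ and $(-\infty,-\zeta]$, and Proposition~\ref{prop:cycle} applies.

We first satisfy (\ref{eqn:trap}) with a function of the form
\[
G_\infty(x)=-p\int_0^xe^{-\alpha u}du-q\int_0^xe^{-\beta u}du,
\qquad p,q>0,\quad p+q=\tau .
\]
If $\alpha>0$, take a $\kappa$-admissible $(p,q,x,y)$ with $p+q<\tau$, and
increase both $p$ and $q$ until their sum is $\tau$. The inequalities
(\ref{eqn:adm}) become strict, so $\xi=x/\alpha$ and $\zeta=y/\alpha$ will do.
If $\alpha=0$, take $p=q=\tau/2$ and $\zeta=p\xi$. Then $G_\infty(\xi)<-\zeta$,
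and $G_\infty(-\zeta)>q(e^{\beta p\xi}-1)/\beta>\xi$ for large $\xi$.

If $\alpha=\beta$, then $G_\infty=G_{\bY}$ for $\bY=\ln(n\beta/\tau)\bI$, and we
are done. Otherwise, after an orthogonal change of basis,
$\bN=\diag(\alpha,\beta,\ldots)$. We construct block diagonal matrices
$\bY_L=\diag(\bZ_L,L\bI_{n-2})$ such that $G_{\bY_L}\to G_\infty$ pointwise as
$L\to\infty$. The second block contributes $O(e^{-L})$ for each fixed $x$. Let
$c=\ln(\beta/q)$. If $\alpha>0$, the block $\bZ_L=\diag(\ln(\alpha/p),c)$
contributes exactly $G_\infty$. If $\alpha=0$, we take
\[
\bZ_L=\begin{bmatrix}-L&\epsilon\\ \epsilon&c\end{bmatrix},\qquad
\epsilon^2=\frac p\beta L^2e^{-L}.
\]
Fix $x$, and let $L$ be so large that $\Delta\equiv L+c+\beta x\ge1$. The
eigenvalues of $\bZ_L+\diag(0,\beta x)$ are $-L-d$ and $c+\beta x+d$, where
$d>0$ solves $d(\Delta+d)=\epsilon^2$. Thus $d=\epsilon^2/\Delta+O(\epsilon^4)$.
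Since $e^L\epsilon^4\to0$,
\[
\trace(\exp(-\bZ_L-\diag(0,\beta x)))
=e^L+\frac{pL^2}{\beta(L+c+\beta x)}+\frac q\beta e^{-\beta x}+o(1).
\]
Subtracting the value at $x=0$ and letting $L\to\infty$ gives
$-px-q(1-e^{-\beta x})/\beta=G_\infty(x)$.

When differentiable convex functions converge pointwise on $\RR$ to a
differentiable function, their derivatives converge as well. Hence
$\tau_L\equiv-G_{\bY_L}'(0)\to\tau$. The matrix
$\bY=\bY_L+\ln(\tau_L/\tau)\bI$ has $G_{\bY}=(\tau/\tau_L)G_{\bY_L}$, and so it
satisfies (\ref{eqn:trap}) for large $L$.
\end{proof}

\begin{remark}
The assumption $\bM\succeq0$ made in \cite{PS} does not allow a larger
threshold in terms of $\kappa$. Replacing $(\bM,\bN,\bX^{(0)})$ by
$(\bM+\gamma\bI,e^\gamma\bN,\bX^{(0)}+\gamma\bI)$ shifts the solution and all
iterates by $\gamma\bI$, and leaves $\sigma$ and $\kappa$ unchanged. For large
$\gamma$, this turns the examples in (ii) into examples with $\bM\succ0$.
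\end{remark}

\subsection{The value of the threshold}
We first determine when the local condition is also a global one.

\begin{theorem}\label{th:kappa0}
We have $\sigma_*(\kappa)=1$ if and only if $\kappa\le\kappa_0=2+\sqrt3$.
If $\kappa(\bN)\le\kappa_0$, then (\ref{eqn:iter}) with
$f(\bX)=\trace(\exp(-\bX))$ converges globally if and only if $\sigma\le1$.
\end{theorem}

\begin{proof}
For $\kappa\ge1$, the condition $\kappa\le\kappa_0$ is equivalent to
$(1+\kappa)^2\le6\kappa$. Assume it holds, and let $\nu$ be a probability
measure on $[a,\kappa a]$, with $a>0$. We claim that
\begin{equation}\label{eqn:strict}
\tau\wh(\tau h(x))<x\qquad\mbox{for all } x>0,\quad 0<\tau\le1 .
\end{equation}
Let $m_i=m_i(u)=\int s^ie^{-su}d\nu(s)$. From $(s-a)(\kappa a-s)\ge0$ we get
$m_2+\kappa a^2m_0\le(1+\kappa)a\,m_1$. The arithmetic-geometric mean inequality
then gives the Kantorovich bound
\[
m_0m_2\le\frac{(1+\kappa)^2}{4\kappa}\,m_1^2\le\frac32\,m_1^2 .
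\]
Therefore $v=(h')^{-1/2}=m_0^{-1/2}$ is convex on $\RR$, because
$v''=\frac14m_0^{-5/2}(3m_1^2-2m_0m_2)$. (Equivalently, $h$ has nonpositive
Schwarzian derivative.) It follows that $v(u)\ge1+cu$, with $c=v'(0)=m_1(0)/2>0$.
The inequality is strict for $u\ne0$. Otherwise the convex analytic function $v$
would equal $1+cu$ on an interval, and hence on $\RR$, contradicting $v>0$.
Integrating $h'(u)<(1+cu)^{-2}$, valid for $u>-1/c$ and $u\ne0$, we obtain
\[
h(x)<\frac{x}{1+cx}\quad(x>0),\qquad
\wh(y)<\frac{y}{1-cy}\quad(0<y<1/c).
\]
The two right-hand sides are increasing and inverse to each other. Hence
$\wh(h(x))<x$, and (\ref{eqn:strict}) follows by monotonicity.

Applied to $\nu=(p\delta_1+q\delta_\kappa)/(p+q)$, inequality
(\ref{eqn:strict}) rules out admissible quadruples with $p+q\le1$. Thus
$\sigma_*(\kappa)=1$. Applied to the measure of Proposition~\ref{prop:error}
with $\tau=\sigma\le1$, it gives condition (c) of Proposition~\ref{prop:cycle}.
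For $\sigma>1$, Proposition~\ref{prop:error}(ii) excludes global convergence.

Now let $\kappa_0<\kappa<\infty$, and take
$\nu=(\kappa\delta_1+\delta_\kappa)/(1+\kappa)$. At $u=0$ we have
$m_1=2\kappa/(1+\kappa)$ and $m_2=\kappa$. From
$h(x)=x-m_1x^2/2+m_2x^3/6+O(x^4)$ we find
\[
\wh(h(x))=x+\Big(\frac{m_2}3-\frac{m_1^2}2\Big)x^3+O(x^4),\qquad
\frac{m_2}3-\frac{m_1^2}2=\kappa\,\frac{(1+\kappa)^2-6\kappa}{3(1+\kappa)^2}>0 .
\]
So $\wh(h(x))>x$ for some $x>0$, and by continuity $\tau\wh(\tau h(x))>x$ for
some $\tau\in(0,1)$. Lemma~\ref{lem:chord} gives $\sigma_*(\kappa)<\tau<1$.
\end{proof}

For $\kappa\le\kappa_0$, the factor in the global bound (\ref{eqn:rate}) is thus
the asymptotic convergence factor $\sigma$ itself. We next describe the decay of
the threshold beyond $\kappa_0$.

\begin{theorem}\label{th:large}
For $\kappa_0<\kappa<\infty$ we have
$\kappa\,\sigma_*(\kappa)\ge\max\{\kappa_0,\,2\ln\kappa\}$. Moreover,
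\[
\kappa\,\sigma_*(\kappa)=2\ln\kappa+\ln\ln\ln\kappa+1+o(1)
\qquad\mbox{as }\kappa\to\infty .
\]
\end{theorem}

\begin{proof}
Let $(p,q,x,y)$ be $\kappa$-admissible, and let $r=\kappa/\kappa_0>1$.
Multiplying (\ref{eqn:adm}) by $r$, and using $1-e^{-x}\le1-e^{-rx}$ and
$e^y\le e^{ry}$, we see that $(rp,q,rx,ry)$ is $\kappa_0$-admissible. Hence
$r(p+q)\ge\sigma_*(\kappa_0)=1$, which proves
$\kappa\sigma_*(\kappa)\ge\kappa_0$.

We now derive an inequality for any admissible quadruple with
$\tau\equiv p+q<1$. Set
\[
a=\kappa\tau,\qquad b=\kappa y,\qquad d=a-b,\qquad w=1-e^{-x}.
\]
Since $(1-e^{-\kappa x})/\kappa\le w$, the first inequality in (\ref{eqn:adm})
gives $y\le\tau w$. Thus $d>0$ and $x\ge\ln(a/d)>0$. It also gives
$y\le p+q/\kappa$, that is, $q\le d/(\kappa-1)$. Furthermore,
\[
p(e^y-1)\le\tau(e^{\tau w}-1)\le\tau^2(e^w-1)\le\tau^2x ,
\]
where the last step compares $\sum_{i\ge1}w^i/i!$ with $x=\sum_{i\ge1}w^i/i$.
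The second inequality in (\ref{eqn:adm}) now yields
$(1-\tau^2)x\le d(e^b-1)/(\kappa(\kappa-1))$, and so
\begin{equation}\label{eqn:key}
(1-\tau^2)\,\kappa(\kappa-1)\,e^{-a}\le
\Phi\equiv\frac{de^{-d}(1-e^{-b})}{\ln(a/d)} .
\end{equation}
The elementary bounds $\ln(1+b/d)\ge2b/(b+2d)$ and $1-e^{-b}\le2b/(b+2)$ give
\begin{equation}\label{eqn:Phi}
\Phi\le de^{-d}\,\frac{b+2d}{b+2}\le de^{-d}\max\{1,d\}.
\end{equation}

Suppose that some admissible quadruple has $a<2\ln\kappa$. Since
$a\ge\kappa_0>3.7$, we have $\kappa>6$ and
$\tau<2\ln\kappa/\kappa<2\ln6/6<0.6$. The left-hand side of (\ref{eqn:key})
then exceeds $0.64\cdot5/6>1/2$. On the other hand, (\ref{eqn:Phi}) shows that
$\Phi<1/2$:
\begin{itemize}
\item if $d\le1$, then $\Phi\le e^{-1}$;
\item if $d>1$ and $b\ge1$, then
$\Phi\le de^{-d}(1+2d)/3\le(e^{-1}+8e^{-2})/3<1/2$;
\item if $b<1$, then $d>2.7$ and $\Phi\le d^2e^{-d}<2.7^2e^{-2.7}<1/2$.
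\end{itemize}
This contradiction proves $\kappa\sigma_*(\kappa)\ge2\ln\kappa$.

For the asymptotic upper bound, let $\ell=\ln\kappa$ be large and choose
\[
x=\ln(\ell\ln\ell),\qquad y=\frac{\ln(1+\kappa^2x)}{\kappa},\qquad
p=\frac{y}{1-e^{-x}},\qquad q=\frac1\kappa .
\]
Then $p(1-e^{-x})=y$ and $(q/\kappa)(e^{\kappa y}-1)=x$, so the quadruple is
admissible. Since $\kappa y=2\ell+\ln\ln\ell+o(1)$ and $e^{-x}=1/(\ell\ln\ell)$,
\[
\kappa\sigma_*(\kappa)\le\kappa(p+q)=2\ell+\ln\ln\ell+1+o(1).
\]

For the matching lower bound, take admissible quadruples with
$a\le\kappa\sigma_*(\kappa)+1/\kappa$. By what we have proved, $a\ge2\ell$ and
$\tau\to0$. If $d\le\ln a$, the definition of $\Phi$ gives
$\Phi\le e^{-1}/(\ln a-\ln\ln a)$. If $d>\ln a\ge2$, then (\ref{eqn:Phi}) gives
$\Phi\le(\ln a)^2/a$. In both cases $\Phi\le(1+o(1))/(e\ln a)$. Taking
logarithms in (\ref{eqn:key}),
\[
a\ge2\ell+1+\ln\ln a+o(1)\ge2\ell+1+\ln\ln\ell+o(1),
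\]
which completes the proof.
\end{proof}

For instance, Theorems~\ref{th:main} and~\ref{th:large} guarantee global
convergence for $\kappa=200$ whenever $\sigma\le0.052$. The matrices of
Example~\ref{ex:cycle} have $\kappa=200$ and fail with $\sigma<0.076$.

\section{Conditions on the data. Other matrix functions}\label{sec:data}
We return to a general $\psi$ as in section~\ref{sec:scalar}. The next test uses
the derivative of $g$ at zero instead of at $t^\star$. It can be checked before
iterating, and it does not involve $\kappa(\bN)$. It applies to $e^{-x}$, and
also to $x^{-p}$, $p>0$, when $\bM\succ0$.

\begin{theorem}\label{th:euler}
Let $\psi\in C^1(J)$ be positive and nonincreasing, with $\ln\psi$ convex, and
let $\sigma_0=-\trace(\bN\psi'(\bM))$. For every starting matrix,
\[
\|\bE^{(k+2)}\|\le\frac{\sigma_0}{e}\,\|\bE^{(k)}\|,\qquad k\ge1 ,
\]
and (\ref{eqn:iter}) converges globally if $\sigma_0\le e$. For $\psi(x)=e^{-x}$
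and $\bN=\bI$, the condition $\sigma_0\le e$ is also necessary.
\end{theorem}

\begin{proof}
We first recall the standard argument showing that $\ln g$ is convex on
$[0,\infty)$. Let $t=(t'+t'')/2$, let $\{\bu_i\}$ be an orthonormal eigenbasis
of $\bM+t\bN$, and put $x_i(s)=\bu_i^T(\bM+s\bN)\bu_i$. Since $\psi$ is convex,
Jensen's inequality gives $\sum_i\psi(x_i(s))\le g(s)$. By log-convexity of
$\psi$ and the Cauchy--Schwarz inequality,
\[
g(t)=\sum_i\psi(x_i(t))\le\sum_i\sqrt{\psi(x_i(t'))\,\psi(x_i(t''))}
\le\sqrt{g(t')g(t'')} .
\]
Hence $\lambda=-g'/g$ is nonnegative and nonincreasing. In particular,
$g(u)\le g(0)e^{-u\lambda(u)}$ for $u\ge0$. Given $t\ge0$, set $u=g(t)$ and
$z=u\lambda(u)$. Then
\begin{equation}\label{eqn:gg}
0\le(g\circ g)'(t)=\lambda(t)\,u\,\lambda(u)\,g(u)
\le\lambda(t)g(0)\,ze^{-z}\le\frac{\lambda(0)g(0)}{e}=\frac{\sigma_0}{e}.
\end{equation}
This proves the error bound, and global convergence for $\sigma_0<e$.

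Let $\sigma_0=e$, and suppose that $g\circ g$ has a fixed point $v>t^\star$.
Then $g$ maps the nondegenerate interval $I=[g(v),v]$ onto itself, and
$g\circ g$ fixes its endpoints. So equality must hold in the upper bounds of
(\ref{eqn:gg}) throughout $I$. This means that $\lambda(t)=\lambda(0)$ and
$g(t)\lambda(g(t))=1$ for all $t\in I$. But then $g=1/\lambda(0)$ is constant on
$I$, which is impossible. Proposition~\ref{prop:cycle} gives global convergence.

Finally, if $\psi(x)=e^{-x}$ and $\bN=\bI$, then $g(t)=\sigma_0e^{-t}$,
$\sigma=t^\star$ and $\sigma e^\sigma=\sigma_0$. Thus $\sigma_0>e$ implies
$\sigma>1$, and Proposition~\ref{prop:error}(ii) applies.
\end{proof}

In the last case, with $t_0=0$, the numbers $t_k/\sigma_0$ are the iterated
powers of $e^{-\sigma_0}$. The condition $\sigma_0\le e$ is then Euler's lower
bound $e^{-e}$ on the base of a convergent infinite exponential; see
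\cite{Shell}. Theorem~\ref{th:euler} shows that the same constant works for all
$\bM$, $\bN$ and $\psi$ in our class.

The other function analyzed in \cite[section 4]{PS} is the square root. Here no
threshold arises. The proof is the familiar contraction argument in the
logarithmic metric \cite{Thompson}, and $\bM$ may be singular.

\begin{proposition}\label{prop:sqrt}
Let $\bM,\bN\succeq0$ with $\bM+\bN\succ0$. Let $\psi\in C^1(0,\infty)$ be
positive, with $|x\psi'(x)|\le\gamma\psi(x)$ for all $x>0$ and some $\gamma<1$.
Then (\ref{eqn:main}) has exactly one positive definite solution, and for every
$\bX^{(0)}\succ0$,
\[
|\ln(t_{k+1}/t^\star)|\le\gamma\,|\ln(t_k/t^\star)|,\qquad k\ge1 .
\]
\end{proposition}

\begin{proof}
For $t>0$ the matrix $\bM+t\bN$ is positive definite. Its eigenvalues $x_i$ and
orthonormal eigenvectors $\bu_i$ satisfy $0\le t\,\bu_i^T\bN\bu_i\le x_i$. Hence
$t|g'(t)|\le\sum_ix_i|\psi'(x_i)|\le\gamma g(t)$. So $s\mapsto\ln g(e^s)$ is a
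contraction of $\RR$ with constant $\gamma$.
\end{proof}

For $\psi(x)=x^{1/2}$ we can take $\gamma=1/2$, so neither the smallness
condition nor the closeness of the starting matrix in \cite[Theorem 4.5]{PS} is
needed. The local factor is $g'(t^\star)=\frac12\trace(\bN(\bX^\star)^{-1/2})$,
and it never exceeds $1/2$. (In the arXiv version of \cite{PS} the exponent is
printed as $-1$.)

\section{Considerations on the case above the threshold}\label{sec:above}
When (\ref{eqn:iter}) fails, the solution can still be found with few matrix
function evaluations. One spectral decomposition of $\bM+t\bN$ provides both
$g(t)$ and $g'(t)$. With $\sigma_0=-g'(0)$ and $w=\ln(1+\sigma_0)$, consider the
following procedure.
\begin{enumerate}
\item Set $l=g(0)/(1+\sigma_0)$ and $u=g(0)$.
\item Repeat $m=\lceil2\log_2(1+w)\rceil$ times: compute $c=\sqrt{lu}$, and set
$l=c$ if $g(c)\ge c$, and $u=c$ otherwise.
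\item Set $t_0=l$, and for $k\ge0$ compute
$t_{k+1}=t_k+(g(t_k)-t_k)/(1-g'(t_k))$.
\end{enumerate}
Step 3 is Newton's method, that is, iteration (\ref{eqn:iter}) damped by the
factor $1/(1-g'(t_k))$. Geometric bisection followed by Newton steps is a known
device \cite{Ye}. What we show is that $m$ bisection steps always suffice here,
whatever $n$ and $\kappa(\bN)$ are.

\begin{theorem}\label{th:hybrid}
Let $\psi$ be completely monotone, in the sense that
$\psi(x)=\int e^{-rx}d\omega(r)$ on $J$ for a nonzero positive measure $\omega$
on $[0,\infty)$. Then the procedure above satisfies
\[
\|\bM+t_k\bN-\bX^\star\|\le2^{\,1-2^k}\,\|\bX^\star-\bM\|,\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:stahl}, $g(t)=\int\trace(\exp(-r\bM-tr\bN))\,d\omega(r)$ is a
mixture of completely monotone functions, and hence is completely monotone. By
Bernstein's theorem \cite[Chapter 1]{SSV}, $g(t)=\int e^{-st}d\mu(s)$ for
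$t\ge0$, where $\mu$ is a positive measure on $[0,\infty)$ of mass $g(0)$.

Convexity gives $g(0)-\sigma_0t^\star\le g(t^\star)=t^\star\le g(0)$. So the
interval $[l,u]$ of step 1 contains $t^\star$, and $\ln(u/l)=w$. After step 2 we
have $g(0)e^{-w}\le t_0\le t^\star$ and
\begin{equation}\label{eqn:start}
\ln\frac{t^\star}{t_0}\le\frac{w}{(1+w)^2}\le\frac1{2+w}
\le\ln\Big(1+\frac1{1+w}\Big).
\end{equation}

For all $z\ge0$ we have
\[
z(z-w)e^{-z}\le e^{-w}\sup_{v\ge0}(w+v)ve^{-v}\le(1+w)e^{-w}.
\]
Taking $z=st$ and integrating, we obtain for $t\ge g(0)e^{-w}$
\[
tg''(t)+wg'(t)=\frac1t\int st(st-w)e^{-st}d\mu(s)\le1+w .
\]
Since $g'\le0$, it follows that $tg''(t)\le(1+w)(1-g'(t))$ for these $t$.

Suppose that $t_0\le t_k\le t^\star$. Then $g(t_k)\ge t_k$, so $t_{k+1}\ge t_k$.
As $g''$ is nonnegative and nonincreasing, Taylor's formula gives, for some
$\xi\in[t_k,t^\star]$,
\[
0\le t^\star-t_{k+1}=\frac{g''(\xi)}{2(1-g'(t_k))}(t^\star-t_k)^2
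\le\frac{1+w}{2t_k}(t^\star-t_k)^2 .
\]
Hence $\epsilon_k=(1+w)(t^\star-t_k)/(2t_k)$ satisfies
$0\le\epsilon_{k+1}\le\epsilon_k^2$, and $\epsilon_0\le1/2$ by
(\ref{eqn:start}). Therefore
$t^\star-t_k\le2\epsilon_kt^\star\le2^{1-2^k}t^\star$. Multiplying by $\|\bN\|$
gives the result.
\end{proof}

A relative error $\varepsilon<1$ in $\bX^\star-\bM$ is thus reached with at most
\[
1+\lceil2\log_2(1+\ln(1+\sigma_0))\rceil+\lceil\log_2\log_2(2/\varepsilon)\rceil
\]
spectral decompositions, in exact arithmetic. For $\sigma_0\le10^{100}$ and
$\varepsilon=10^{-16}$ this number is at most $23$.

\section{Conclusions}
For $f(\bX)=\trace(\exp(-\bX))$, symmetric $\bM$ and positive semidefinite
$\bN$, we have found the optimal bound on $\sigma$ for global convergence of the
fixed point iteration. It agrees with the local bound of \cite{PS} exactly when
$\kappa(\bN)\le2+\sqrt3$, and it decays like $2\ln\kappa/\kappa$. For finite
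$\kappa>2+\sqrt3$ the threshold is given by the scalar problem (\ref{eqn:star});
we have no closed form for it, and we make no claim about the borderline value
$\sigma=\sigma_*(\kappa)$. All our arguments use that $\bN$ is semidefinite and
that there is a single nonlinear term. Indefinite $\bN$, several nonlinear
terms, and the inexact traces needed for large $n$ remain to be studied.

\end{document}
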